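\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Intersection Formula\\ for Mismatch String Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods classify sequences by means of a similarity score. The mismatch kernel scores two $k$-mers by the number of strings lying within $m$ mismatches of both. Farhan, Tariq, Zaman, Shabbir and Khan gave a closed form for this number and built an approximation algorithm on it. We prove their closed form, for all values of the parameters, by applying the binomial theorem to one product and comparing degrees. The argument is an instance of the classical weight enumerator method, and it needs no special cases and no system of equations. The same product gives the whole table of intersection sizes in $O(m^2)$ arithmetic operations. We also show that the error guarantee stated for their algorithm is false, and we prove a weaker guarantee for a simpler algorithm within the same time bound.
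\end{abstract}

\section{Introduction}\label{sec:intro}
Proteins, texts and quantized audio signals are sequences of varying length over a finite alphabet $\Sigma$. To classify them with a support vector machine one needs an inner product between sequences. The $k,m$-mismatch kernel \cite{mismatch} provides one by comparing their substrings of length $k$ ($k$-mers), with up to $m$ substitutions tolerated in each.

Two tasks arise in evaluating this kernel \cite{kuksa}. i) Count the strings that are within Hamming distance $m$ of two given $k$-mers. ii) Add up these counts over all pairs of $k$-mers of two sequences. Farhan et al.\ \cite{farhan} settle the first task with a closed form (their Theorem 3.3), which we take as their main theorem. Their proof treats identical $k$-mers, then $k$-mers that differ everywhere, and then the general case, solving a linear system for the numbers of changes of three types. For the second task they give a sampling algorithm and state an additive error guarantee (their Theorem 3.13).

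In this paper we prove the closed form in a few lines (Theorem \ref{thm:main}). We record where a string \emph{agrees} with each of the two $k$-mers. The resulting polynomial is a product of powers of $xy+|\Sigma|-1$ and $(x+y)+|\Sigma|-2$. Each of these is a homogeneous polynomial plus a constant, so the expansion comes sorted by degree, and one comparison of degrees produces the formula exactly as stated in \cite{farhan}. Both the formula and the method have a history in coding theory, described in Section \ref{sec:related}; what we offer is the short derivation. The error guarantee cannot be given a simpler proof, because it fails with probability one on an explicit input (Theorem \ref{thm:counter}). In its place we show that sampling pairs of $k$-mers estimates the kernel to within a small fraction of its normalizing factor (Theorem \ref{thm:error}). The proof of the main theorem is independent of this second part.

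\section{Related Work}\label{sec:related}
The spectrum kernel \cite{spectrum} counts exact matches of $k$-mers, and the mismatch kernel \cite{mismatch} extends it to inexact ones. The reduction of the latter to intersection sizes is due to \cite{kuksa}. The closed form and the sampling scheme of \cite{farhan} were later applied to viral sequences \cite{ali}, and a related Monte Carlo method for gapped $k$-mer kernels is given in \cite{fastsk}.

In coding theory the quantities in the closed form are the intersection numbers of the Hamming scheme \cite{delsarte}, and they were known long before \cite{farhan}. As reported in \cite{junnila}, an exact formula for two spheres is in \cite[Theorem 14.2.2]{blahut} and one for two balls of equal radius is in \cite[Corollary 1]{levenshtein}. The most recent treatment we know is that of Junnila, Laihonen, Lehtil\"a and Padavu Devaraj \cite{junnila}. They count the intersection of any number of balls by classifying strings according to their distribution of symbols, and then specialize to two balls.

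Factoring a weight enumerator over the coordinates is a standard device, familiar from the MacWilliams identities \cite{macwilliams}. Generating functions are likewise used to obtain the closely related linearization formulas for Krawtchouk polynomials \cite{feinsilver}. We also recall two-variable products of the kind used below from the classical analysis of decoding errors (see \cite[Chapter 16]{berlekamp}), though we have not checked that source. We therefore regard the product in \eqref{eq:product} as folklore and claim no priority for it. The estimator of Section \ref{sec:estimate} adapts a known idea as well: the sum of a nonnegative kernel matrix can be estimated by uniform sampling, because its diagonal bounds the sum from below \cite{backurs}.

\section{Algorithm for Kernel Computation}\label{sec:algo}
We fix notation, prove the closed form, and then use it to estimate the kernel.

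\medskip\noindent\textbf{The $k,m$-mismatch kernel:} Let $s=|\Sigma|$ and $0\le m\le k$, and write $d(\cdot,\cdot)$ for Hamming distance. The neighborhood of a $k$-mer $\alpha$ is $N(\alpha)=\{\gamma\in\Sigma^k: d(\alpha,\gamma)\le m\}$. A sequence $X$ has $n_X\ge1$ $k$-mers, counted with multiplicity, and $\Phi(X)$ is the sum of the indicator vectors of their neighborhoods. The kernel is
\begin{equation}\label{eq:kernel}
K(X,Y)=\langle\Phi(X),\Phi(Y)\rangle=\sum_{\alpha\in X}\sum_{\beta\in Y}|N(\alpha)\cap N(\beta)|.
\end{equation}
Every neighborhood has $\I_{\max}=\sum_{q=0}^m\binom kq(s-1)^q$ elements. Together with the triangle inequality this gives the following.

\begin{fact}\label{fact:range}
$|N(\alpha)\cap N(\beta)|\le\I_{\max}$, with equality when $\alpha=\beta$. The intersection is empty when $d(\alpha,\beta)>2m$.
\end{fact}

\subsection{Closed Form for the Intersection Size}\label{sec:closed}
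Let $n^{ij}(\alpha,\beta)$ be the number of $\gamma\in\Sigma^k$ with $d(\alpha,\gamma)=i$ and $d(\beta,\gamma)=j$. As usual, $0^0=1$, and $\binom ab=0$ unless $0\le b\le a$.

\begin{theorem}[Theorem 3.3 of \cite{farhan}]\label{thm:main}
If the $k$-mers $\alpha$ and $\beta$ are at distance $d$, then for all $i,j\ge0$,
\[
n^{ij}(\alpha,\beta)=\sum_{t=0}^{\lfloor (i+j-d)/2\rfloor}
\binom{2d-i-j+2t}{d-(i-t)}\binom{d}{i+j-2t-d}(s-2)^{i+j-2t-d}\binom{k-d}{t}(s-1)^t .
\]
\end{theorem}

\begin{proof}
Give $\gamma\in\Sigma^k$ a factor $x$ for each index at which it agrees with $\alpha$, and a factor $y$ for each index at which it agrees with $\beta$. The $s$ letters available at one index contribute $xy+(s-1)$ in total if $\alpha$ and $\beta$ agree there, and $x+y+(s-2)$ if not. By the distributive law and the binomial theorem,
\begin{align}
\sum_{i,j}n^{ij}(\alpha,\beta)\,x^{k-i}y^{k-j}
&=(xy+s-1)^{k-d}\,(x+y+s-2)^d \label{eq:product}\\
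&=\sum_{t,u\ge0}\binom{k-d}{t}(s-1)^t\binom du(s-2)^u\cdot(xy)^{k-d-t}(x+y)^{d-u}.\notag
\end{align}
The polynomial $(xy)^{k-d-t}(x+y)^{d-u}$ is homogeneous of degree $2k-d-2t-u$. It can therefore contain $x^{k-i}y^{k-j}$ only if $u=i+j-2t-d$, and then the coefficient is $\binom{d-u}{d-i+t}$. Substituting this $u$ gives the stated summand, and $u\ge0$ gives the stated range.
\end{proof}

In particular $|N(\alpha)\cap N(\beta)|=\sum_{i,j\le m}n^{ij}(\alpha,\beta)$ depends on the two $k$-mers only through their distance $d$. We denote it by $\I_d$. Corollary 3.4 of \cite{farhan} evaluates one $\I_d$ in $O(m^3)$ arithmetic operations. The product \eqref{eq:product} gives a better bound.

\begin{corollary}\label{cor:table}
For $0\le d<k$, the difference $\I_d-\I_{d+1}$ equals the value of $n^{mm}$ for two $(k-1)$-mers at distance $d$. All the $\I_d$ with $d\le\min\{2m,k\}$ can be computed in $O(m^2)$ arithmetic operations in total, whatever the values of $k$ and $s$.
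\end{corollary}

\begin{proof}
Call the product in \eqref{eq:product} $P_{k,d}$. Then $\I_d=L(P_{k,d})$, where the linear map $L$ adds up the coefficients of all $x^ay^b$ with $a,b\ge k-m$. The two bases in the product differ by $(x-1)(y-1)$, so
\[
P_{k,d}-P_{k,d+1}=(x-1)(y-1)\,P_{k-1,d}.
\]
Now $L\big((x-1)(y-1)x^ay^b\big)$ is $1$ if $a=b=k-1-m$ and $0$ otherwise. Hence $\I_d-\I_{d+1}$ is the coefficient of $(xy)^{k-1-m}$ in $P_{k-1,d}$, which is the first claim.

Starting from $\I_0=\I_{\max}$ we need at most $2m$ differences, each a sum of at most $m+1$ terms by Theorem \ref{thm:main}. Tabulate Pascal's triangle and the powers of $s-1$ and $s-2$ up to order $2m$, and obtain each $\binom{k-1-d}{t}$ from its predecessor in $t$. Every term then costs $O(1)$ operations.
\end{proof}

\subsection{Estimating $K$}\label{sec:estimate}
Write $K=K(X,Y)$ and $n=n_X+n_Y$. By \eqref{eq:kernel}, $K$ is a sum of $n_Xn_Y$ entries of the table just computed. Algorithm \ref{alg:pairs} samples this sum directly. We bound its runtime and then its error.

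\begin{algorithm}[h]
\caption{: Sample-Pairs($X,Y,k,m,\epsilon,\delta$)}\label{alg:pairs}
\begin{algorithmic}[1]
\State Tabulate $\I_d$ by Corollary \ref{cor:table} \Comment{$\I_d=0$ for $d>2m$}
\State $R\gets\lceil n/(\epsilon^2\delta)\rceil$
\For{$r=1$ to $R$}
\State Draw $k$-mers $\alpha$ of $X$ and $\beta$ of $Y$ at independent uniform positions
\State $Z_r\gets n_Xn_Y\,\I_{d(\alpha,\beta)}$
\EndFor
\State \Return $K'=(Z_1+\dots+Z_R)/R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:time}
Algorithm \ref{alg:pairs} uses $O(m^2+kn/(\epsilon^2\delta))$ operations.
\end{theorem}
\begin{proof}
The table costs $O(m^2)$ and each of the $R$ distances costs $O(k)$.
\end{proof}
For fixed $\epsilon$ and $\delta$ this is within the bound $O(k^2n\log n)$ of \cite{farhan}.

\begin{theorem}\label{thm:mean}
$E(K')=K$.
\end{theorem}
\begin{proof}
Each pair of positions is drawn with probability $1/(n_Xn_Y)$, so $E(Z_r)=K$ by \eqref{eq:kernel}.
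\end{proof}

\begin{theorem}\label{thm:error}
Let $D=\sqrt{K(X,X)K(Y,Y)}$. For all $0<\epsilon,\delta<1$ we have $\Pr(|K'-K|\ge\epsilon D)<\delta$.
\end{theorem}
Here $D$ is the factor by which one divides $K$ to normalize the kernel. The theorem follows from Chebyshev's inequality, Theorem \ref{thm:mean} and the next lemma.

\begin{lemma}
$\Var(K')\le\epsilon^2\delta D^2/2$.
\end{lemma}
\begin{proof}
By Fact \ref{fact:range}, $0\le Z_r\le n_Xn_Y\I_{\max}$, so $E(Z_r^2)\le n_Xn_Y\I_{\max}K$. The diagonal terms of \eqref{eq:kernel} give $K(X,X)\ge n_X\I_{\max}$, and likewise for $Y$, whence $\sqrt{n_Xn_Y}\,\I_{\max}\le D$. Also $K\le D$ by the Cauchy--Schwarz inequality. Since the $Z_r$ are independent and $\sqrt{n_Xn_Y}\le n/2$,
\[
\Var(K')\le\frac{n_Xn_Y\I_{\max}K}{R}\le\frac{\sqrt{n_Xn_Y}\,D^2}{R}\le\frac{\epsilon^2\delta D^2}{2}.\qedhere
\]
\end{proof}

\section{Evaluation}\label{sec:eval}
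We illustrate the closed form, compare its proof with earlier ones, and test the error guarantee of \cite{farhan}. No experiments were run.

\medskip\noindent\textbf{\emph{An Example:}} Take $\Sigma=\{0,1,2\}$, $\alpha=000$ and $\beta=110$. The product \eqref{eq:product} is $(xy+2)(x+y+1)^2$, and $n^{22}$ is its coefficient of $xy$, namely $1+4$. The term $t=0$ counts the string $220$, and the term $t=1$ counts $011$, $012$, $101$ and $102$.

\medskip\noindent\textbf{\emph{Comparison of Proofs:}} The proof in \cite{farhan} goes through the cases $d=0$, $d=k$ and general $d$. In the last two it sets up three equations in three unknowns and counts the choices of indices for each unknown. In the proof of Theorem \ref{thm:main} only the $s$ letters at a single index are counted by hand, and the only equation is the comparison of degrees.

The two-ball formula \cite[Corollary 6]{junnila} is deduced there from a more general theorem, by treating $s=2$ and $s\ge3$ separately and eliminating variables from a system of inequalities. It too can be read off \eqref{eq:product}. For radii $m_1$ and $m_2$, expand the second factor by the trinomial theorem and keep the monomials divisible by $x^{k-m_1}y^{k-m_2}$. The size of the intersection is then
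\[
\sum_{t\ge0}\binom{k-d}{t}(s-1)^t
\sum_{\substack{a,b\ge0,\ a+b\le d\\ a\ge d+t-m_1,\ b\ge d+t-m_2}}
\frac{d!\,(s-2)^{d-a-b}}{a!\,b!\,(d-a-b)!}.
\]
These are the two published proofs with which we have compared ours directly. We do not claim more than a streamlining of the folklore generating function argument.

\medskip\noindent\textbf{\emph{Kernel Error Analysis:}} Since $D\ge\I_{\max}$, Theorem \ref{thm:error} is weaker than Theorem 3.13 of \cite{farhan}. The latter asserts $\Pr(|\widehat K-K|\ge\epsilon\I_{\max})<\delta$ for all $0<\epsilon,\delta<1$, where $\widehat K$ is computed as follows. For a set $\theta$ of indices, let $f_\theta$ be the number of pairs of $k$-mers from $X$ and $Y$ that agree on $\theta$. For each $i\le\min\{2m,k\}$, the algorithm draws random sets $\theta$ of size $k-i$ until a stopping rule is met, never more than $B$ of them, where the cap $B$ is an input. It lets $\widehat F_i$ be $\binom ki$ times the average of the sampled $f_\theta$, and puts
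\[
\widehat M_i=\widehat F_i-\sum_{j<i}\binom{k-j}{k-i}\widehat M_j,
\qquad
\widehat K=\sum_i\I_i\widehat M_i .
\]
No choice of the constant $B$ or of the stopping rule makes the assertion true.

\begin{theorem}\label{thm:counter}
Let $B\ge2$ and $\binom k2\ge2B$. Take $\Sigma=\{0,1\}$, $m=1$, $X=0^{2k-1}$ and $Y=11\,0^{k-2}$. Then $|\widehat K-K|>\I_{\max}$ in every run.
\end{theorem}
\begin{proof}
There are $k$ pairs of $k$-mers, all equal to $(0^k,Y)$. Since $\I_2=2$, we have $K=2k>k+1=\I_{\max}$. Further, $f_\theta=k$ if $\theta\subseteq\{3,\dots,k\}$, and $f_\theta=0$ otherwise. Thus $\widehat M_0=\widehat M_1=0$. If $h$ of the $r\le B$ sets drawn for $i=2$ equal $\{3,\dots,k\}$, then
\[
\widehat K=2\binom k2\frac{kh}{r}=K\binom k2\frac hr .
\]
This is $0$ when $h=0$ and at least $2K$ when $h\ge1$. In both cases the error is at least $K$.
\end{proof}

For the value $B=300$ used in \cite{farhan} one may take $k=36$. Repeated $k$-mers are not essential: with $X=0^k$ the same argument gives an error of at least $2$, which contradicts the assertion for $\epsilon\le2/(k+1)$. The proof in \cite{farhan} uses the bound $\Var(\widehat F_i)\le\epsilon^2\delta$ for $i=\min\{2m,k\}$ (see their Lemma 3.14). The sampling loop does not ensure this, because it may stop at the cap and its average is afterwards multiplied by $\binom ki$. The counterexample concerns the worst case and does not contradict the measurements reported there.

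\section{Conclusion}
The closed form of Farhan et al.\ is a coefficient of $(xy+s-1)^{k-d}(x+y+s-2)^d$, and the binomial theorem extracts it in full generality. Subtracting two consecutive products yields all intersection sizes in $O(m^2)$ operations. Their additive error guarantee does not hold as stated, but sampling pairs of $k$-mers gives an unbiased estimate that is accurate on the scale of the normalized kernel. We leave open whether some other algorithm attains error $\epsilon\I_{\max}$ in time polynomial in $k$ and nearly linear in $n$.

\end{document}
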